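# The Complexity of Strategically Acquiring Resources with Rich Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents competing to acquire a divisible resource under linear price impact have a unique Bayesian Nash equilibrium (BNE), but existing methods for finding it scale with the number of agent types. We determine its complexity when that number is unrestricted. For $n$ agents, $T$ periods, permanent impact $\alpha$ and temporary impact $\beta$, let $\kappa=\alpha T/(\alpha+2\beta)$. Fix these parameters and the scale of trades and prices. Given conditional samples from a common prior and proximal access to convex preferences, an agent can compute its equilibrium trades to root-mean-square error $\varepsilon$ with $\varepsilon^{-O(\sqrt n(1+\kappa))}$ queries, on any type space. This exponent is optimal up to an absolute constant for all $n,T\ge2$, $\alpha>0$ and $\beta\ge0$, even for quantum algorithms.

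Predicting the outcome has a different complexity. When agents are constrained only by target positions and the prior is described by reversible circuits, estimating the expected cost of competition is complete for quantum polynomial time (promise BQP). Hardness holds with two agents, and also with two periods. It follows that polynomial-time classical learning cannot always reach an approximate BNE unless BQP = BPP, and that polynomial-size strategies cannot always represent one unless BQP ⊆ MA.

## 1 Introduction

Suppose a fund must buy a block of shares by the close. If its rivals are also buying, it should trade early, before they lift the price. If they are selling, it should wait. The fund cannot see their orders, so it forecasts them from a large vector of private signals. The rivals do the same, and so the fund must also forecast their forecasts. How hard is this reasoning to carry out?

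Hossain et al. (2026) give a general model of this situation. They prove that it has a unique BNE, which the extragradient method finds at a linear rate. Each iteration, however, updates the trades of every type, and $d$ binary signals already produce $2^d$ types. Their learning algorithm discretizes the type space and meets the same obstacle. They identify this dependence on dimension as a limitation and propose function approximation as a way around it.

We show how far the dependence can be removed. With a known prior, the dimension disappears from the query complexity. It is replaced by a depth of reasoning of order $\sqrt n(1+\kappa)\log(1/\varepsilon)$, where $\kappa$ measures the incentive to trade ahead of others. When this depth is large, the equilibrium of an entirely classical market can carry out an arbitrary quantum computation.

**Table 1.** Optimal query complexity over all type spaces, as $\varepsilon\to0$ with market parameters and scale fixed. Constants in the exponents are absolute. The last entry is an upper bound for circuit-described priors.

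| Task | Preferences | Classical | Quantum |
|---|---|---|---|
| Compute one's own BNE trades | General convex | $\varepsilon^{-\Theta(\sqrt n(1+\kappa))}$ | $\varepsilon^{-\Theta(\sqrt n(1+\kappa))}$ |
| Estimate the cost of competition | Fixed target | $\varepsilon^{-\Theta(\sqrt n(1+\kappa))}$ | $\mathrm{poly}(n,1/\varepsilon)$ |

### 1.1 Our Contribution

- Section 3 gives an algorithm that computes one type's equilibrium trades from conditional samples of the prior. It allows convex constraints and concave values, and requires no smoothness in the type.
- Section 4 proves that the exponent of this algorithm is optimal in $n$ and $\kappa$ jointly. The lower bound uses only target constraints and holds against quantum algorithms.
- Section 5 proves that estimating the cost of competition in circuit-described, fixed-target markets is BQP-complete. It derives conditional impossibility results for learning and function approximation. These hold with two agents, each of whom knows all but five bits of the state of the world.

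### 1.2 Additional Related Work

The fixed-target game is due to Chriss (2024, 2025), who solves continuous-time versions with complete and incomplete information under the price model of Almgren and Chriss (2000). Our Lemma 1 is a spectral, discrete-time counterpart of those solutions. Kearns and Shi (2025) study algorithms under complete information. Operators describing higher-order expectations appear in Samet (1998) and Golub and Morris (2017), and Ui (2016) treats BNE as variational inequalities. Hardness results such as that of Cai and Papadimitriou (2014) concern auctions. Our hard games are strongly monotone, and their best responses are easy to compute.

Our algorithm combines the splitting method of Tseng (2000) with multilevel sampling (Giles, 2008), applied recursively as in multilevel Picard iteration (E et al., 2021).

Our reductions use the clock construction of Feynman (1986) and the encoding of signs in random walks of Janzing and Wocjan (2006). Related hardness results cover linear systems (Harrow et al., 2009) and coupled oscillators (Babbush et al., 2023). Closest in technique are Montanaro and Shao (2024), who combine a clock with the Forrelation problem to bound the complexity of functions of sparse matrices. In our setting the matrix must arise from a common prior, the function is dictated by equilibrium, and errors are averaged over types. Huang and Rebentrost (2024) obtain a polynomial quantum speedup for market equilibria. We know of no earlier BQP-completeness result for the equilibrium of a classical Bayesian game.

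## 2 Model

**Preliminaries.** We follow Hossain et al. (2026), with deterministic impact coefficients. There are $n\ge2$ agents and $T\ge2$ periods. A state $\omega\sim P$ determines the types $\theta_i$, an initial price $p_0$, and an exogenous order flow $s\in\mathbb R^T$. Agent $i$ sees $\theta_i$ and chooses trades $h_i$ from a nonempty closed convex set $G_i(\theta_i)\subseteq\mathbb R^T$. Its utility is $f_i(h_i;\theta_i)-p^\top h_i$, where $f_i$ is concave and $p$ is the price path.

We write $|\cdot|$ for the Euclidean norm, $H=\sum_ih_i$, and $\|h\|^2=\sum_i\mathbb E|h_i|^2$. Strategies are the feasible square-integrable functions of the type.

**Price Model.** Prices are $p=c+AH$, where $c=p_0\mathbf 1+As$. The matrix $A$ is lower triangular, with $\alpha+\beta$ on the diagonal and $\alpha$ below it, for $\alpha>0$ and $\beta\ge0$. Define
$$b=\frac\alpha2+\beta,\qquad \gamma=\frac{\alpha}{2b},\qquad \kappa=\gamma T,\qquad \lambda=\beta+\alpha T.$$
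Then
$$A+A^\top=2bI+\alpha\mathbf 1\mathbf 1^\top\succeq2bI,\qquad \|A\|\le\lambda\le b(1+2\kappa).\tag{1}$$

**Equilibrium.** A profile is a BNE if almost every type best responds. It is an $\varepsilon$-BNE if no agent can gain more than $\varepsilon$ in expected utility. For $\eta>0$, a type's *proximal map* sends $v$ to the minimizer of $\frac12|h-v|^2-\eta f_i(h;\theta_i)$ over $G_i(\theta_i)$. We assume these maps are measurable, and that $c$ and their values at $0$ are square integrable. There is then a unique BNE $h^*$ (see Appendix A).

**Fixed Targets.** In a *fixed-target instance*, $f_i=0$, $c=0$, and the only constraint is $\mathbf 1^\top h_i=V_i(\theta_i)$, where $|V_i|\le1$. Let $\bar V=\sum_iV_i$. By (1), the agents together pay $\frac\alpha2\bar V^2+b|H|^2$. This is smallest when everyone trades at a constant rate. The expected excess over that minimum, in units of $\alpha$, is
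$$\Delta(h)=\frac b\alpha\,\mathbb E\Big|H-\frac{\bar V}{T}\mathbf 1\Big|^2.\tag{2}$$
We call $\Delta=\Delta(h^*)$ the *cost of competition*.

**Definition 1 (Tasks).**

1. PLAY: given $(i,\theta_i)$, output a possibly random $\hat h_i\in G_i(\theta_i)$, such that $\|\hat h-h^*\|\le\varepsilon$. The norm averages over types and over the algorithm's randomness.
2. PREDICT: in a fixed-target instance, output $\Delta\pm\varepsilon$ with probability at least $2/3$.

**Access to the Instance.** A *query* draws a state from $P$ or from $P(\cdot\mid\theta_i)$, revealing its types and $c$, or evaluates one type's proximal map. With fixed targets, the latter amounts to reading $V_i(\theta_i)$. Quantum algorithms may query in superposition. For statements about running time we use the following input format.

**Definition 2 (Circuit-Described Instance).** The state is uniform on $\{0,1\}^d$. The type $\theta_i$ is a prefix of $\pi_i(\omega)$ of specified length, where $\pi_i$ is a permutation. The remaining bits are *hidden* from agent $i$. The maps $\pi_i$, $\pi_i^{-1}$ and $V_i$ are given by Boolean circuits. The coefficients $\alpha,\beta$ are rational, and $T$ and $1/\varepsilon$ are written in unary.

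## 3 Playing the Equilibrium without Discretization

An agent needs its trades only at its realized type. Our algorithm finds them by exploring a random tree of beliefs. The tree alternates between *agent nodes* $(i,\theta_i)$, which hold tentative trades, and *market nodes* $\omega$, which hold tentative price impacts.

Set $\Lambda=\lambda\sqrt{3n}$ and $\eta=1/(8\Lambda)$. Let $\mathrm{Res}$ be the proximal map at an agent node, and the linear map $(I+\eta\lambda^2A^{-1})^{-1}$ at a market node.

> **Algorithm 1:** $\mathrm{Run}(\text{node},K)$
>
> Set $x^0=0\in\mathbb R^T$. For $k=0,\dots,K-1$:
>
> 1. For each $l=0,\dots,k$, average $4^{k-l}$ fresh samples of $Y_l$, defined below. Let $\hat F^k$ be the sum of these averages.
> 2. If $k$ is even, set $x^{k+1}=\mathrm{Res}(x^k-\eta\hat F^k)$. If $k$ is odd, set $x^{k+1}=x^k-\eta(\hat F^k-\hat F^{k-1})$.
>
> Return $x^0,\dots,x^K$.
>
> *Sampling at $(i,\theta_i)$.* Draw $\omega\sim P(\cdot\mid\theta_i)$. Set $Y_0=c(\omega)$. For $l\ge1$, obtain $z^0,\dots,z^l$ from $\mathrm{Run}(\omega,l)$ and set $Y_l=A^\top(x^l-x^{l-1})+\lambda(z^l-z^{l-1})$.
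>
> *Sampling at $\omega$.* Set $Y_0=0$. For $l\ge1$, draw $i$ uniformly, obtain $h^0,\dots,h^l$ from $\mathrm{Run}((i,\theta_i(\omega)),l)$, and set $Y_l=-\lambda n(h^l-h^{l-1})$.

**Theorem 1.** *Suppose $\|h^*\|^2+\mathbb E|c|^2/\lambda^2\le R^2$ and $0<\varepsilon\le R$. For a suitable odd $K=O(\sqrt n(1+\kappa)\log(nR/\varepsilon))$, the last iterate of Algorithm 1 solves* PLAY *with*
$$(nR/\varepsilon)^{O(\sqrt n(1+\kappa))}$$
*queries. For fixed $n,T,\alpha,\beta$,* PREDICT *can be solved classically with $\varepsilon^{-O(\sqrt n(1+\kappa))}$ queries as $\varepsilon\to0$. The constants in the exponents are absolute.*

The proof has two ingredients. Treating the price as a separate variable lowers the condition number from order $n(1+\kappa)$ to order $\sqrt n(1+\kappa)$. The sampling noise is then charged to the movement of the iterates, so each extra step multiplies the work by only an absolute constant. Details are in Appendix A.

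## 4 How Deeply Agents Must Reason

**The Equilibrium as a Function of Beliefs.** For a profile $a=(a_i(\theta_i))_i$ of scalar square-integrable functions, define the *belief operator*
$$(Wa)_i=\sum_{j\ne i}\mathbb E[a_j\mid\theta_i].$$
Let $Ja=\sum_ia_i$, and let $\Pi_i=\mathbb E[\,\cdot\mid\theta_i]$, an orthogonal projection on $L^2(P)$. Then $J^*J=I+W$ and $JJ^*=S:=\sum_i\Pi_i$. Hence $W$ is self-adjoint with spectrum in $[-1,n-1]$.

For $x\ge-1$, put $u=x/(2+x)$ and $y=\gamma u$, and define
$$g_t(x)=\frac{(1-y)^{t-1}(1+y)^{T-t}}{\sum_{t'=1}^T(1-y)^{t'-1}(1+y)^{T-t'}},\qquad M(x)=\sum_{t=1}^T\frac{T+1-2t}{T}\,g_t(x).$$
Also put $\psi=uM$ and $\varphi=(1+x)\psi/2$.

**Lemma 1.** *In a fixed-target instance, the profile of period-$t$ equilibrium trades is $g_t(W)V$, and*
$$\Delta=\langle V,\varphi(W)V\rangle=\tfrac12\langle\bar V,\psi(S-I)\bar V\rangle.$$
*The function $\psi$ is nonnegative and $2$-Lipschitz, with $|u|-1/\kappa\le\psi\le|u|$. Moreover,*
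$$M=\frac{(1+y)^T+(1-y)^T}{(1+y)^T-(1-y)^T}-\frac1{Ty}.\tag{3}$$

The function $M$ measures how early an agent trades. As $\kappa$ grows, it approaches the sign of $x$. This sharp switch between trading early and trading late makes the equilibrium depend on beliefs of high order.

**Encoding a Circuit in a Prior.** Let $N=2^w$, and let $\mathcal X=\{\pm e_z\}$ be the signed standard basis of $\mathbb R^N$. A *gate* is an orthogonal matrix of the form $\frac14\sum_{p=0}^{15}P_p$, where each $P_p$ is a signed permutation matrix. Take gates $U_\ell=\frac14\sum_pP_{\ell,p}$ indexed by $\ell\in\mathbb Z_m$, where $m\ge4L$ is a power of two. Write $U=U_{L-1}\cdots U_0$.

The state $(\ell,v,r)$ is uniform on $\mathbb Z_m\times\mathcal X\times\mathbb Z_{32}$. It determines 32 signals. For $0\le p<16$, signal $p$ is $(\ell,\sigma_pv)$ and signal $16+p$ is $(\ell+1,P_{\ell,p}v)$. We call the first coordinate of a signal its *clock*. There are two versions.

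- In the *pair market* there are $n'=2$ active agents, and every $\sigma_p$ is $1$. Agent $i$ sees signal $r+16i \bmod 32$.
- In the *crowd market* there are $n'=32k$ active agents. Ten of the $\sigma_p$ are $1$ and six are $-1$. Agent $i$ sees signal $r+i\bmod 32$.

An agent sees the value of its signal but not its number. Any further agents have no information and target zero. For fixed $r$, an active agent's signal is a bijective function of $(\ell,v)$. So the signal is uniform, and only the five bits of $r$ are hidden.

Given $\mathbf a,\mathbf a'\in\{\pm N^{-1/2}\}^N$, the target at signal $(0,v)$ is $\sqrt N\langle\mathbf a,v\rangle$ and the target at $(L,v)$ is $\sqrt N\langle\mathbf a',v\rangle$. All other targets are zero.

Define $x(\xi)=\frac14\cos\xi$ in the pair market and $x(\xi)=k(1+\cos\xi)-1$ in the crowd market. For a real function $F$, let $\hat F_j$ be the Fourier coefficients of $F(x(\xi))$, and put $\tau=\sum_{|j|\ge m-L}|\hat F_j|$.

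**Lemma 2.** *If $F$ is continuous and $\sum_j|\hat F_j|<\infty$, then*
$$\Big|\frac m{2n'}\langle V,F(W)V\rangle-\hat F_0-\hat F_L\langle\mathbf a',U\mathbf a\rangle\Big|\le\tau.\tag{4}$$
*If $\mathbf a'$ is replaced by $0$, the value of $F(W)V$ at signal $(L,v)$ is $\hat F_L\sqrt N\langle U\mathbf a,v\rangle$, up to root-mean-square error $\tau$ over $v$.*

The output of $L$ gates is thus visible in the equilibrium with strength $\hat F_L$. The complex poles of $M$ determine how slowly this strength decays, which gives the matching lower bound. Appendix B contains the proofs.

**Theorem 2.** *Fix any $n,T\ge2$, $\alpha>0$ and $\beta\ge0$, and let $E=\sqrt n(1+\kappa)/1200$. Consider fixed-target instances with targets in $\{-1,0,1\}$, where a circuit-described prior is given in full and only queries to the targets are counted.*

1. *No classical or quantum algorithm solves* PLAY *with $O(\varepsilon^{-E})$ queries.*
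2. *No classical randomized algorithm solves* PREDICT *with $O(\varepsilon^{-E})$ queries.*

## 5 Predicting and Learning the Equilibrium

A quantum computer improves the exponent of PLAY by at most a constant factor. For PREDICT it removes the dependence of the exponent on the market. The decision version of PREDICT is the promise problem of distinguishing $\Delta\le\Delta_0-\varepsilon$ from $\Delta\ge\Delta_0+\varepsilon$, for a given $\Delta_0$.

**Theorem 3.** *For circuit-described fixed-target instances,* PREDICT *is complete for promise BQP. More precisely:*

1. *A polynomial-time quantum algorithm solves it with $\mathrm{poly}(n,1/\varepsilon)$ calls to the input circuits, whatever $T,\alpha,\beta$ are.*
2. *For any fixed rational $\alpha>0$ and $\beta\ge0$, it is BQP-hard with $n=2$ and $T$ part of the input, and also with $T=2$ and $n$ part of the input. In both cases, targets lie in $\{-1,0,1\}$ and five bits are hidden from each agent.*
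3. *Both hardness results persist when trades are also subject to limits $|h_{i,t}|\le B$, with $B\ge1$ given in unary.*

The algorithm treats $S=\sum_i\Pi_i$ as a Hamiltonian and measures $\psi(S-I)$. Hardness follows from Lemma 2. For the last part, a public random key spreads out the amplitudes of the simulated computation, so that large trades are rare.

With limits on trades, the hard instances satisfy the regularity conditions of Hossain et al. (2026) with polynomial constants. Indeed, every feasible strategy on bit-vector types is $2B$-Lipschitz in the maximum norm. The theorem therefore applies to their proposal of function approximation.

**Corollary 1.** *Consider the two-agent instances of Theorem 3 with trade limits and five hidden bits. Here "polynomial" means polynomial in the instance size and $1/\varepsilon$.*

1. *If a classical randomized polynomial-time algorithm always outputs, with probability at least $2/3$, Boolean circuits forming an $\varepsilon$-BNE, then* BQP = BPP.
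2. *If every such instance has an $\varepsilon$-BNE computed by polynomial-size Boolean circuits, then* BQP ⊆ MA.

Part 1 covers classical learning dynamics that use polynomially many rounds and polynomial time per round, because the market can be simulated. Part 2 does not depend on how strategies are trained. It applies, for example, to neural networks of polynomial size and precision. The inclusion BQP ⊆ MA would give every quantum computation a short classical proof, and it fails relative to an oracle (Raz and Tal, 2019). Proofs are in Appendix C.

## 6 Discussion

Strong monotonicity makes the equilibrium unique and makes iterative methods converge. With rich private information it does not make the equilibrium efficiently computable, and the exponent of the difficulty is of order $\sqrt n(1+\kappa)$. We close with the limits of these results.

- The lower bounds use worst-case priors, and structure can help. If the projections $\Pi_i$ commute, then $W$ has integer spectrum, and Lemma 1 involves beliefs of order at most $n$.
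- Algorithm 1 needs conditional samples from the prior. It does not address the statistical cost of learning that prior.
- The quantum algorithm needs fixed targets, no other constraints, and reversible access to the prior. We do not know whether its advantage survives general binding constraints.
- The exponent is determined only up to an absolute constant, which we have not optimized.

## A Proofs and Details for Section 3

### A.1 Proof of Theorem 1

**Lifting.** Consider tuples $x=(h_1,\dots,h_n,z)$, where $h_i$ is a function of $\theta_i$ and a private random seed, and $z$ is a function of $\omega$ and a private seed. They form a Hilbert space with $\|x\|^2=\|h\|^2+\|z\|^2$, where $\|z\|^2=\mathbb E|z|^2$. A tilde denotes the average over the seed.

Let $\mathcal B$ act node by node. At an agent node it is the subdifferential of $-f_i$ plus the normal cone of $G_i$. At a market node it is $\lambda^2A^{-1}$. Its resolvent $(I+\eta\mathcal B)^{-1}$ is $\mathrm{Res}$, which is defined on the whole space, so $\mathcal B$ is maximal monotone. Define
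$$F(x)_i=A^\top h_i+\mathbb E[\lambda\tilde z+c\mid\theta_i],\qquad F(x)_{\rm market}=-\lambda\sum_i\tilde h_i(\theta_i).$$

In $\langle F(x)-F(x'),x-x'\rangle$ the cross terms cancel, and by (1) what remains is at least $b\|h-h'\|^2$. Also, for $z=Av$,
$$\lambda^2z^\top A^{-1}z=\lambda^2v^\top Av\ge\lambda^2b|v|^2\ge b|z|^2.$$
So $\mathcal B+F$ is $b$-strongly monotone. It is maximal because $F$ is monotone and continuous, and it therefore has exactly one zero $x^*$ (Bauschke and Combettes, 2017). The same argument applies without seeds, so $x^*$ does not depend on them.

At a zero, $\lambda z=AH$. Then $F(x)_i=A^\top h_i+\mathbb E[p\mid\theta_i]$, which is the gradient of agent $i$'s expected payment. Zeros thus correspond exactly to BNE, and $x^*=(h^*,AH^*/\lambda)$. In particular, $\|x^*\|^2\le(n+1)\|h^*\|^2$.

**Sampling error.** Regard the $k$-th iterate, as a function of the node and seed, as an element $x^k$ of the Hilbert space. Put
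$$a_k=\|x^k-x^*\|^2,\qquad d_0=\frac{n\,\mathbb E|c|^2}{\Lambda^2},\qquad d_l=\|x^l-x^{l-1}\|^2,\qquad v_k=\sum_{l=0}^k4^{l-k}d_l.$$
Given the node and its history before step $k$, the means of $Y_0,\dots,Y_k$ telescope to $F(x^k)$. So $\hat F^k-F(x^k)$ has conditional mean zero.

Write $x^l-x^{l-1}=(\delta h,\delta z)$. Summing over agent and market nodes gives
$$\|Y_l\|^2\le\lambda^2\big(\|\delta h\|+\sqrt n\|\delta z\|\big)^2+\lambda^2n\|\delta h\|^2\le\Lambda^2d_l.$$
The last bound also holds for $l=0$. By Jensen's inequality, the same calculation shows that $F$ is $\Lambda$-Lipschitz. Since the samples are conditionally independent,
$$\|\hat F^k-F(x^k)\|^2\le\Lambda^2v_k.\tag{5}$$

**Contraction.** Let $k$ be even. The two updates give
$$(x^k-x^{k+2})/\eta\in\mathcal B(x^{k+1})+\hat F^{k+1}.$$
The noise in $\hat F^{k+1}$ is orthogonal to $x^{k+1}-x^*$. Strong monotonicity therefore yields $\langle x^k-x^{k+2},x^{k+1}-x^*\rangle\ge\eta b\,a_{k+1}$. Twice the left side equals $a_k-a_{k+2}+d_{k+2}-d_{k+1}$. Using $a_{k+1}\ge a_k/2-d_{k+1}$ and $2\eta b\le1/4$, we obtain
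$$a_{k+2}\le(1-\eta b)a_k-\tfrac34d_{k+1}+d_{k+2}.$$
By (5) and the identity $v_{k+1}=v_k/4+d_{k+1}$,
$$d_{k+2}=\eta^2\|\hat F^{k+1}-\hat F^k\|^2\le\tfrac3{64}(d_{k+1}+v_k+v_{k+1})\le\tfrac1{10}d_{k+1}+\tfrac1{16}v_k.$$
Finally, $v_{k+2}=v_k/16+d_{k+1}/4+d_{k+2}$. For $\Phi_k=a_k+v_k$, these three relations imply
$$\Phi_{k+2}+\tfrac14d_{k+1}\le(1-\eta b)a_k+\tfrac3{16}v_k\le(1-\eta b)\Phi_k.$$
Since $\Phi_0\le(n+1)R^2$, it follows that
$$a_{k+1}\le2a_k+2d_{k+1}\le10\,\Phi_k\le10(n+1)R^2(1-\eta b)^{k/2}.$$
As $1/(\eta b)\le8\sqrt{3n}(1+2\kappa)$, the stated $K$ gives $a_K\le\varepsilon^2$. Odd iterates are feasible because they are values of the proximal map.

**Queries.** Let $C_k$ be the largest number of queries in a run of length $k$. Then $C_0=0$ and
$$C_{k+1}\le C_k+1+\sum_{l\le k}4^{k-l}(1+C_l).$$
Induction gives $C_k\le8^k$, which proves the claim for PLAY.

**Prediction.** With fixed targets, Lemma 1 lets us take $R=\sqrt n$. Let $m_k$ be the largest possible value, up to step $k$, of $|x|$ at agent nodes and of $|x|/\sqrt n$ at market nodes. On this scale, $\eta Y_l$ has size at most $m_l$, and $\mathrm{Res}$ increases size by at most $1$. Thus $m_{k+1}\le1+m_k+2\sum_{l\le k}m_l$, and $m_K=2^{O(K)}$.

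Draw a state, run the algorithm for each agent, and evaluate the integrand of (2). Up to constants depending on $n,T,\alpha,\beta$, the result is bounded by $2^{O(K)}$ and has mean $\Delta\pm O(\varepsilon)$. Averaging $2^{O(K)}/\varepsilon^2$ copies and rescaling $\varepsilon$ solves PREDICT. ∎

## B Proofs and Details for Section 4

### B.1 Proof of Lemma 1

A profile that meets the targets is a BNE exactly when each expected gradient
$$(A+A^\top)h_i+A\sum_{j\ne i}\mathbb E[h_j\mid\theta_i]$$
is constant across periods. For a scalar $x$ and a vector $g$, entries $t$ and $t-1$ of $(A+A^\top+xA)g$ differ by
$$b(2+x)\big[(1+y)g_t-(1-y)g_{t-1}\big].$$
This vanishes for $g_t=g_t(x)$. Since $|y|\le1$, these functions are continuous and nonnegative on $[-1,\infty)$, and they sum to one. Substituting $W$ for $x$ shows that $g_t(W)V$ is the BNE.

Write $y=\tanh a$ and $Z(a)=\sum_te^{(T+1-2t)a}=\sinh(Ta)/\sinh a$. Then $g_t=e^{(T+1-2t)a}/Z(a)$. Hence $M=Z'/(TZ)=\coth(Ta)-1/(Ty)$, which is (3). Also,
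$$q(y):=\sum_tg_t^2=\frac{Z(2a)}{Z(a)^2}=y\coth(Ta)=\frac1T+\gamma\psi.$$
These identities extend by continuity to $y\in\{0,-1\}$. By (2),
$$\Delta=\frac b\alpha\Big\langle V,(I+W)\Big(\sum_tg_t(W)^2-\frac1T\Big)V\Big\rangle=\langle V,\varphi(W)V\rangle.$$
The second formula for $\Delta$ follows from $J\psi(J^*J-I)=\psi(JJ^*-I)J$.

For $a>0$ and $\zeta=Ta$, we have $q'(y)=\coth\zeta-T\sinh(2a)/(2\sinh^2\zeta)$. Since $2\zeta\le T\sinh(2a)\le\sinh(2\zeta)$,
$$0\le q'\le\coth\zeta-\zeta/\sinh^2\zeta\le1.$$
The last inequality is equivalent to $e^{-\zeta}\sinh\zeta\le\zeta$. As $q$ is even, $\psi$ is $1$-Lipschitz in $u$ and $0\le\psi\le|u|$. The bound $|du/dx|\le2$ gives the Lipschitz claim, and $q\ge|y|$ gives $\psi\ge|u|-1/\kappa$. ∎

### B.2 Proof of Lemma 2

Associate with $a=(a_\ell)_{\ell\in\mathbb Z_m}$, $a_\ell\in\mathbb R^N$, the profile in which every active agent has the function $(\ell,v)\mapsto\sqrt N\langle a_\ell,v\rangle$ and every other agent has $0$. Since $N\,\mathbb E[vv^\top]=I$, its squared norm is $(n'/m)|a|^2$.

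These profiles form a $W$-invariant subspace. Indeed, $r$ is independent of an active agent's signal. Given $r$ and the clock, every other signal is obtained by shifting the clock and applying a signed permutation, so conditional expectations are again linear in $v$. They agree across active agents by cyclic symmetry. They vanish for inactive agents because all these functions have mean zero.

Define the orthogonal operator $\Gamma$ by $(\Gamma a)_{\ell+1}=U_\ell a_\ell$. We identify $I+W$ on the subspace from its quadratic form $\mathbb E(Ja)^2$. In the pair market, the average of $P_{\ell,p}$ over $p$ is $U_\ell/4$, so
$$\mathbb E(Ja)^2=\frac2m\Big(|a|^2+\frac14\langle a,\Gamma a\rangle\Big).$$
In the crowd market, each signal is held by $k$ agents. Thus $Ja=4k\sqrt N\langle a_\ell+U_\ell^\top a_{\ell+1},v\rangle$, and
$$\mathbb E(Ja)^2=\frac{32k}m\cdot k\big(|a|^2+\langle a,\Gamma a\rangle\big).$$

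In both cases $W$ is obtained from $x(\xi)$ by replacing $\cos\xi$ with $(\Gamma+\Gamma^{-1})/2$. Therefore $F(W)=\sum_j\hat F_j\Gamma^j$ on the subspace. The terms with $|j|\ge m-L$ have total operator norm at most $\tau$.

The targets have block $\mathbf a$ at clock $0$ and block $\mathbf a'$ at clock $L$. Among the remaining terms, only $j=0,\pm L$ contribute to the quadratic form, which gives (4). When $\mathbf a'=0$, only $j=L$ contributes to block $L$, which gives the second claim. ∎

### B.3 Proof of Theorem 2

**Gates.** Write $\mathsf X,\mathsf Z$ for the real Pauli matrices and $\mathsf H$ for the Hadamard matrix. We have
$$\mathsf H\otimes\mathsf H=\tfrac12(\mathsf X+\mathsf Z)\otimes(\mathsf X+\mathsf Z),\qquad \mathsf{CCZ}=I-\tfrac14(I-\mathsf Z)^{\otimes3}.$$
These are one quarter of a sum of 8 and 12 signed Pauli products, respectively. The matrices $I,\mathsf X,\mathsf Z$ need 4 terms. Adding cancelling pairs $\pm I$ brings each count to 16, so all five are gates.

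**Locating a pole.** Let $\nu=\gamma\cot(\pi/T)$ and $x_*=2\mathrm i/(\nu-\mathrm i)$. For $T\ge3$, this point corresponds to $y=\mathrm i\tan(\pi/T)$, where $(1+y)^T=(1-y)^T\ne0$. By (3) it is a pole of $M$. For $T=2$, we have $M=y/2$, and $x_*=-2$ is again a pole. It is also a pole of $\varphi$, since $(1+x)u$ does not vanish there. Note that
$$|x_*|=\frac2{\sqrt{1+\nu^2}},\qquad 1+x_*=\frac{(\nu+\mathrm i)^2}{1+\nu^2}.$$

If $n<32$, use the pair market. A complex solution of $x(\xi)=x_*$ satisfies
$$|\operatorname{Im}\xi|\le\sinh|\operatorname{Im}\xi|\le|\cos\xi|=8/\sqrt{1+\nu^2}.$$

If $n\ge32$, use the crowd market with $k=\lfloor n/32\rfloor\ge n/64$. One solution is
$$\xi=2\arccos\frac{\nu+\mathrm i}{\sqrt{2k(1+\nu^2)}}.$$
On the disc of radius $1/\sqrt2$, the function $\arccos$ is $\sqrt2$-Lipschitz and is real at real points. Hence $|\operatorname{Im}\xi|\le2/\sqrt{k(1+\nu^2)}$.

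We have $\cot(\pi/T)\ge T/6$ for $T\ge3$, and $\kappa\le2$ for $T=2$. So $1+\nu\ge(1+\kappa)/6$ in all cases. For $F\in\{M,\varphi\}$, let $\mu>0$ be the distance from the real axis to the nearest pole of $F(x(\xi))$. The bounds above give
$$\mu\le\frac{400}{\sqrt n(1+\kappa)}.\tag{6}$$

**The instances.** The function $F(x(\xi))$ is even in $\xi$ and rational in $e^{\mathrm i\xi}$. By the Cauchy–Hadamard formula, $\limsup_j|\hat F_j|^{1/j}=e^{-\mu}$. So infinitely many $L$ satisfy $|\hat F_L|\ge e^{-3\mu L/2}$.

For these $L$, choose a power of two $m\in[4L,8L)$ and set $\varepsilon=e^{-2\mu L}$. Then $\tau=O(e^{-2\mu L})$, and consequently
$$m\varepsilon+\tau=o(|\hat F_L|).\tag{7}$$
Use $w=2L$ qubits. Let $U_0,\dots,U_{L-1}$ apply $\mathsf H\otimes\mathsf H$ to disjoint pairs, and let the other gates be identities. Then $U=\mathsf H^{\otimes w}$ and $\sqrt N=2^L=\varepsilon^{-\ln2/(2\mu)}$.

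By (6), $\ln 2/(2\mu)>E$. It therefore suffices to prove lower bounds of $\Omega(\sqrt N/\log N)$. The prior does not depend on $\mathbf a,\mathbf a'$, and a target query can be simulated with $O(1)$ queries to their entries.

**Part 2.** Take $F=\varphi$. By (4) and (7), solving PREDICT determines $\langle\mathbf a',\mathsf H^{\otimes w}\mathbf a\rangle$ to within $o(1)$. Aaronson and Ambainis (2018) prove that deciding whether this quantity is at least $3/5$ or has absolute value at most $1/100$ requires $\Omega(\sqrt N/\log N)$ randomized queries.

**Part 1.** Take $F=M$ and $\mathbf a'=0$. Run the algorithm on agent 1's signal $(L,v)$, with $v$ uniform, and form
$$Y=\hat M_L^{-1}\sum_t\frac{T+1-2t}{T}\,\hat h_{1,t}.$$
Clock $L$ has probability $1/m$. By Lemmas 1 and 2, the root-mean-square distance from $Y$ to $X=\sqrt N\langle U\mathbf a,v\rangle$ is at most $(\varepsilon\sqrt{Tm}+\tau)/|\hat M_L|$, which is $o(1)$ by (7).

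Now let $\mathbf a=\mathbf f/\sqrt N$, with $\mathbf f$ uniform on $\{\pm1\}^N$. Then $X=N^{-1/2}\langle\chi_v,\mathbf f\rangle$ for a sign vector $\chi_v$. We have $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, so Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt3$. Let $[\cdot]$ denote clipping to $[-1,1]$. Since $X[X]\ge|X|-1/4$,
$$\mathbb E\big(X[Y]\big)\ge1/\sqrt3-1/4-o(1)\ge1/4.$$

Suppose the algorithm makes $Q$ quantum queries to $\mathbf f$. For fixed $v$, the mean of $[Y]$ is a multilinear polynomial $\mathsf p_v(\mathbf f)$ of degree at most $2Q$ (Beals et al., 2001). It is bounded by $1$ on $[-1,1]^N$. Bernstein's inequality says that a degree-$D$ polynomial bounded by $1$ on $[-1,1]$ has derivative at most $D$ at the origin. Therefore
$$\mathbb E_{\mathbf f}\big(X\,\mathsf p_v(\mathbf f)\big)=N^{-1/2}\frac{d}{dt}\mathsf p_v(t\chi_v)\Big|_{t=0}\le\frac{2Q}{\sqrt N}.$$
Averaging over $v$ gives $Q\ge\sqrt N/8$. ∎

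## C Proofs and Details for Section 5

### C.1 Proof of Theorem 3

**Part 1.** Identify $L^2(P)$ with a register of $d$ qubits. After conjugation by $\pi_i$, the operator $\Pi_i$ projects the hidden bits onto their uniform superposition. So $e^{\mathrm it\Pi_i}$ can be implemented with $O(1)$ circuit calls. The product formula (Lloyd, 1996) implements $e^{\mathrm itS}$ to error $\delta$ with $\mathrm{poly}(n,t,1/\delta)$ calls. Phase estimation (Kitaev, 1995) then measures $S$ to accuracy $\delta$, with failure probability at most $\delta$, using $\mathrm{poly}(n,1/\delta)$ calls.

Prepare the uniform superposition over $\omega$. Rotate a flag qubit so that its success amplitude is $\bar V(\omega)/n$, and measure it. On failure, output $0$. Success has probability $\mathbb E\bar V^2/n^2$ and leaves the state proportional to $\bar V$. In that case, measure $S$ with $\delta=\varepsilon/n^2$, clip the result $\hat S$ to $[0,n]$, and output $n^2\psi(\hat S-1)/2$.

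By Lemma 1, the output lies in $[0,n^2/2]$ and has mean $\Delta\pm O(\varepsilon)$. Average $O(n^4/\varepsilon^2)$ repetitions and rescale $\varepsilon$.

**Part 2.** Hadamard and Toffoli gates suffice for BQP (Aharonov, 2003). A Toffoli gate is $\mathsf{CCZ}$ conjugated by a Hadamard. Each Hadamard can be paired with one on a spare qubit, and $\mathsf X$ gates write the input. So we may start from a circuit $\mathcal C$ over the gates of Appendix B.3 that acts on $e_0$ and accepts when its first qubit is $1$.

Put $U=\mathcal C^\top\mathsf Z_1\mathcal C$. The amplitude $\mathcal A=\langle e_0,Ue_0\rangle$ is at most $-1/3$ on yes-instances and at least $1/3$ on no-instances. Pad $U$ with identities to a large length $L\equiv2\pmod4$. Take a power of two $m\in[L^3,2L^3)$, and let the remaining gates be identities.

Add to the state, and to every signal, a uniformly random polynomial $\varrho:\mathbb F_2^w\to\mathbb F_2$ of degree at most two with $\varrho(0)=0$. Given $\varrho$, conjugate every gate by
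$$R_\varrho=\mathsf H^{\otimes w}\,\mathrm{diag}\big((-1)^{\varrho(z)}\big).$$
Because $\varrho(z+z')+\varrho(z)$ is affine in $z$, this conjugation maps signed Pauli products to efficiently computable signed Pauli products. The instance is therefore circuit-described, with five hidden bits. Choose $\mathbf a=\mathbf a'=R_\varrho e_0=N^{-1/2}\mathbf 1$. The key $\varrho$ is public, so Lemma 2 applies separately to each key, and the inner product in (4) always equals $\mathcal A$.

*Two agents.* Use the pair market with $T=L^6$, and let $F=(1+x)|u|/2$. By Lemma 1, $|\Delta-\langle V,F(W)V\rangle|=O(1/\kappa)=O(L^{-6})$. The function $F(\frac14\cos\xi)$ is continuous and piecewise smooth, and its derivative jumps by $1/8$ at each of $\pm\pi/2$. Integration by parts gives
$$\hat F_j=-\frac{\cos(j\pi/2)}{8\pi j^2}+O(|j|^{-3}).$$
So $\hat F_L$ is positive and of order $L^{-2}$, while $\tau=O(L^{-3})$. The error $O(L^{-6})$ is $o(\hat F_L/m)$.

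*Two periods.* Use the crowd market with $k=L^2$, and let $F=\varphi$. With $\mathsf w=2+x(\xi)=1+k+k\cos\xi$,
$$\varphi=\frac\gamma4\Big(\mathsf w-5+\frac8{\mathsf w}-\frac4{\mathsf w^2}\Big).$$
Put $D=\sqrt{1+2k}$ and $\rho=(1+k-D)/k=1-\sqrt2/L+O(L^{-2})$. The Poisson kernel shows that $1/\mathsf w$ has Fourier coefficients $(-\rho)^{|j|}/D$. Differentiating with respect to the constant term of $\mathsf w$ gives those of $1/\mathsf w^2$. For $j\ge2$ the result is
$$\hat F_j=\frac{\gamma(-\rho)^j}{D}\Big(2-\frac jD-\frac{1+k}{D^2}\Big).$$
So $\hat F_L$ is positive and of order $1/L$, while $\tau$ is exponentially small.

In both cases, (4) gives
$$\Delta=\frac{2n}m\Big(\hat F_0+\hat F_L\big(\mathcal A+o(1)\big)\Big).$$
The threshold $\Delta_0=2n\hat F_0/m$ can be computed to any inverse-polynomial accuracy by quadrature. It separates yes-instances from no-instances by an inverse-polynomial gap.

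**Part 3.** We first bound the fourth moment of the trades. Consider four points of $\mathbb F_2^w$ that do not form two equal pairs. Some admissible $\varrho$ has odd sum over them. A linear function works if their sum is nonzero. Otherwise they form an affine plane, and a product of two linear functions works. The product of the four signs $(-1)^{\varrho(z)}$ therefore has mean zero. Expanding the fourth power shows that, for every fixed vector $a$,
$$\mathbb E_{\varrho,v}\big(\sqrt N\langle R_\varrho a,v\rangle\big)^4\le3|a|^4.$$

By Lemma 1 and Appendix B.2, the period-$t$ trades have blocks $R_\varrho a_\ell$, where the $a_\ell$ do not depend on $\varrho$. Since $0\le g_t\le1$, we have $\sum_\ell|a_\ell|^2\le2$. Hence $\mathbb E(h^*_{i,t})^4\le12/m\le3$, and $\mathbb E|h_i^*|^4\le3T^2$.

Replace $h_i^*$ by the constant-rate schedule whenever $|h_i^*|>B$. This schedule is an orthogonal projection of $h_i^*$, so the change has size at most $|h_i^*|$. The resulting profile $h^\circ$ obeys the limits, and $\|h^\circ-h^*\|^2\le3nT^2/B^2$.

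The gradient operator $\mathcal F(h)=(A+A^\top)h+AWh$ is $b$-strongly monotone and is Lipschitz with constant $\Lambda'=(n+1)\lambda$. Let $h^B$ be the BNE with limits. We have $\langle\mathcal F(h^B),h^B-h^\circ\rangle\le0$, and $\mathcal F(h^*)$ is orthogonal to differences of profiles that meet the targets. Thus
$$b\|h^B-h^*\|^2\le\langle\mathcal F(h^B)-\mathcal F(h^*),h^\circ-h^*\rangle,$$
which gives
$$\|h^B-h^*\|\le\frac{\Lambda'}b\cdot\frac{\sqrt{3n}\,T}{B}.$$
By (2), $\sqrt{\Delta(\cdot)}$ is $\sqrt{nb/\alpha}$-Lipschitz. A polynomially large $B$ therefore preserves the gap of Part 2. ∎

### C.2 Proof of Corollary 1

Let $h$ be an $\varepsilon$-BNE of the game with limits, and let $h'$ be the profile of best responses to $h$. Each agent's cost has Hessian at least $2bI$, so $\|h-h'\|^2\le n\varepsilon/b$. Adding the first-order conditions for $h'$ and $h^B$ gives
$$b\|h'-h^B\|^2\le\langle AW(h'-h),h'-h^B\rangle.$$
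Therefore
$$\|h-h^B\|\le(1+\Lambda'/b)\sqrt{n\varepsilon/b}.$$
We can thus choose an inverse-polynomial $\varepsilon$ such that every $3\varepsilon$-BNE has $\Delta(h)$ on the correct side of $\Delta_0$, with an inverse-polynomial margin.

Given circuits for $h$, we estimate $\Delta(h)$ by sampling states, which takes polynomial time because trades are bounded by $B$. This proves Part 1.

For Part 2, the prover sends circuits for an $\varepsilon$-BNE. The verifier projects their outputs onto the feasible sets. For any type, it can list the 32 possible states and solve a convex quadratic program to find that type's gain from best responding. These gains are polynomially bounded, so sampling estimates each agent's expected gain to within $\varepsilon$ with high probability.

The verifier accepts if both estimates are at most $2\varepsilon$ and the estimate of $\Delta(h)$ is below $\Delta_0$. An honest proof for a yes-instance passes with high probability. On a no-instance, a profile that is not a $3\varepsilon$-BNE fails the first test with high probability, and a $3\varepsilon$-BNE fails the second. ∎
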